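# The Capacity of Polyhedral Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many faces a polyhedral regularizer can recover robustly from $Q$ Gaussian measurements in $\mathbb R^N$, when the regularizer may be chosen freely. Faces that span $d$-dimensional cones are counted with their solid angles. We first compute the exact supremum, over all polyhedral gauges, of the expected count of faces satisfying the identifiability criterion. We then count the faces that satisfy it with probability at least $p\in(0,1)$. When $d=o(\min(N,Q))$, the logarithm of the largest such count is asymptotic to Shannon's expression $\frac N2\log(1+Q/N)$. Its supremum over $N$ is $\frac Q2+\frac d2\log\frac Qd+O(d+\sqrt Q)$. Noiseless recovery obeys no such limit. As a byproduct, the Lasso is first-order optimal among all polyhedral regularizers at sparsity $N^{o(1)}$, and is not optimal at polynomial sparsity.

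## I. Introduction

### A. Robust Faces of a Polyhedral Regularizer

Let $x_0\in\mathbb R^N$ be observed through $y=\Phi x_0+w\in\mathbb R^Q$, where $w$ is a noise term, and let it be estimated by

$$x^\star\in\operatorname*{argmin}_{x\in\mathbb R^N}\ \tfrac12\|y-\Phi x\|^2+\lambda J_H(x),\qquad J_H(x)=\max_{1\le i\le N_H}\langle x,h_i\rangle .$$

Here $H$ is the matrix with columns $h_i$. We require $J_H(x)>0$ for $x\ne0$, so that $\mathcal P_H=\{J_H\le1\}$ is a polytope with the origin in its interior. It need not be symmetric.

Vaiter, Peyré and Fadili [1] attach to each face of $\mathcal P_H$ a number $\mathrm{IC}_H$, the identifiability criterion. If it is positive at the face of $x_0$, then $x^\star$ lies on the cone over that face for small noise and suitable $\lambda$. If it is negative, this fails. We call a face *robust* in the first case.

Their theorem applies to every $H$, and nothing restricts the number of hyperplanes $N_H$. One may therefore try to design $H$ so that as many faces as possible are robust. We ask how far this can go when $\Phi$ is random and $H$ is chosen beforehand.

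### B. Relation to Sparsity and to Noiseless Recovery

Write $a_1,\dots,a_N$ for the canonical basis. To *pad* a polytope of $\mathbb R^n\subset\mathbb R^N$ is to add the vertices $\pm\varepsilon a_i$, $i>n$, with $\varepsilon$ small.

For $d\ge2$, a plain count of $d$-dimensional cones is not meaningful. Padding a polytope of $\mathbb R^d$ with many facets produces many robust faces, all of which describe the same subspace. We therefore weight each cone by its solid angle, so that a whole subspace counts for $1$. With this convention the $k$-dimensional cones of the $\ell^1$ norm count for $\binom Nk$, the number of supports.

For noiseless recovery, that is, minimization of $J_H$ subject to $\Phi x=\Phi x_0$, even this weighted count is unbounded once $\min(N,Q)>d$. Take the convex hull of a regular $2M$-gon in $\mathbb R^2$ and of $\pm a_3,\dots,\pm a_{d+1}$. Its $d$-dimensional cones count for at least $M$. Pad it to $\mathbb R^N$. A Gaussian $\Phi$ is injective on $\mathbb R^{d+1}$, so as $\varepsilon\to0$ every vector of $\mathbb R^{d+1}$ is recovered exactly, with probability tending to $1$. The limits proved below are thus due to the requirement that the face survive noise.

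### C. Prior Work

The criterion of [1] extends that of Fuchs [2] for the $\ell^1$ norm. It is put in geometric form, for a wider class of regularizers, in [3]. Graczyk et al. [4] show that its non-strict version is necessary for recovering a face with probability above $1/2$ under symmetric noise.

For Gaussian $\Phi$, robustness has been quantified for particular regularizers. Wainwright [5] found the threshold $2k\log(N-k)$ for the Lasso, and [3] gives a sufficient number of measurements for the $\ell^\infty$ norm. The law of the dual certificate, which we recall in Lemma 2, is used in [5], [6]. The general theory of [7], [8] concerns exact recovery and $\ell^2$ stability for a given regularizer. Optimization over the regularizer is studied in [9] for uniform recovery of a prescribed model, and in [10] for the $\ell^2$ risk. We are not aware of an earlier bound on the set of robust faces that holds for all polyhedral gauges.

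For vertices, our capacity bounds adapt Shannon's cone-packing and random-coding arguments [11], with the converse in the hypothesis-testing form of [12]. Cone packing uses the fact that the normal cones of the vertices tile the space. The normal cones of higher-dimensional faces have measure zero, and our main new tool, Lemma 3, is a packing inequality that covers them. Its proof uses random projections of polytopes, in the manner of [13]. The block layout in Lemma 6 is borrowed from sparse superposition codes [14]. That orthonormalizing the rows of $\Phi$ helps the Lasso was observed in [15].

## II. Contributions

Throughout, $1\le d<\min(N,Q)$, and we set

$$m=N-d,\qquad \nu=Q-d+1\ge 2 .$$

Logarithms are natural, $\mathrm e$ is Euler's number, and $P_T$ is the orthogonal projector on $T$. Unless stated otherwise, $\Phi$ has independent standard Gaussian entries.

**Definition 1.** The *$H$-support* of $x\neq0$ is $I=\{i:\langle x,h_i\rangle=J_H(x)\}$. The nonzero vectors with $H$-support $I$ form a cone $K_I$, whose span is denoted $T_I$. We write $\mathcal I_d$ for the set of $H$-supports with $\dim T_I=d$. The *solid angle* $\beta(I)$ is the fraction of the unit sphere of $T_I$ that lies in $K_I$.

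The cone $K_I$ is generated by the relative interior of a face $F_I$ of $\mathcal P_H$, and we identify $I$ with this face. A vertex has $d=1$ and solid angle $1/2$.

**Definition 2** ([1]). Let $H_I$ be the submatrix of $H$ with columns in $I$, and let $\tilde\Phi_I=\Phi H_I^{+,*}$, where $+$ denotes the pseudo-inverse. Let $\Gamma_I^\perp$ be the orthogonal projector on $(\Phi\operatorname{Ker}H_I^*)^\perp$. The face $I$ is *robust* if $\operatorname{Ker}\Phi\cap\operatorname{Ker}H_I^*=\{0\}$ and

$$\mathrm{IC}_H(I)=\max_{z\in\operatorname{Ker}H_I}\ \min_{i\in I}\ (\tilde\Phi_I^*\Gamma_I^\perp\tilde\Phi_I\mathbf 1+z)_i>0 .$$

We write $\theta(I)$ for the probability that $I$ is robust.

**Definition 3.** For $p\in(0,1)$, the *robust volume* of $H$ and its largest value are

$$V_d(H,p)=\sum_{I\in\mathcal I_d,\ \theta(I)\ge p}\beta(I),\qquad V^\star(N,Q,d,p)=\sup_H V_d(H,p).$$

The supremum runs over all polyhedral gauges on $\mathbb R^N$, with any number of hyperplanes.

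Upper bounds on $V^\star$ apply at every noise level. Indeed, by [4, Thm. 4.6 and Prop. 4.7], if $\Phi^*\Phi T_I$ misses $\partial J_H(x_0)$ and the noise is symmetric, the probability that some $\lambda$ recovers the face $I$ of $x_0$ is at most $1/2$. By Lemmas 1 and 2 below, this condition almost surely holds whenever $I$ is not robust. So, for symmetric noise independent of $\Phi$, recovery with probability $(1+p)/2$ forces $\theta(I)\ge p$.

### A. The Average Count

Our first result is an exact extremal formula.

**Theorem 1.** *For all $1\le d<\min(N,Q)$,*

$$\sup_H\ \mathbb E\sum_{I\in\mathcal I_d\ \mathrm{robust}}\beta(I)\;=\;\frac{2^m\,\Gamma(\frac{N+1}2)\,\Gamma(\frac{m+\nu}2)}{m!\;\Gamma(\frac{d+1}2)\,\Gamma(\frac\nu2)} .$$

*The supremum is approached by every sequence of polytopes converging to the Euclidean unit ball.*

For instance, when $N=Q=2$, a polygon has on average at most $\pi$ robust vertices, however many vertices it has.

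### B. Capacity

The nearly extremal polytopes in Theorem 1 have many faces, each of which is rarely robust. Our main result concerns faces that are robust with a prescribed probability.

**Theorem 2.** *Let $b\sim\mathrm{Beta}(\nu/2,m/2)$ and define $b_p$ by $\mathbb P(b\ge b_p)=p$. For $0<p<q<1$,*

$$\frac{(q-p)^2}{4}\,(1-b_q)^{-m/2}\ \le\ V^\star(N,Q,d,p)\ \le\ (1-b_p)^{-m/2}\Big(\frac{\mathrm e\,(Nb_p+d+3)}{d}\Big)^{d/2},$$

*and the lower bound is achieved by a norm. In particular, if $p$ is fixed and $d/\min(N,Q)\to0$, then*

$$\log V^\star(N,Q,d,p)=(1+o(1))\,\frac N2\log\Big(1+\frac QN\Big).$$

This is the capacity of $N$ uses of a Gaussian channel with signal-to-noise ratio $Q/N$. The noise of this channel comes from $\Phi$, so it does not vanish with $w$. Since the asymptotic value does not depend on $p$, allowing a large failure probability gains nothing at first order.

### C. Bounds Independent of the Dimension

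The next result shows that raising $N$ has a limited effect. It also shows that the last factor in Theorem 2 has the right size when $N$ is large. Below, $c_p$, $C_p$ and $O_p(\cdot)$ involve positive constants depending only on $p$.

**Theorem 3.** *(i) Define $\xi_p$ by $\mathbb P(\chi^2_\nu\ge\xi_p)=p$. For every $N$,*

$$V^\star(N,Q,d,p)\le \mathrm e^{\xi_p/2}\Big(\frac{\mathrm e\,(\xi_p+d+3)}{d}\Big)^{d/2}.$$

*(ii) Uniformly over $1\le d<Q$,*

$$\sup_N\ \log V^\star(N,Q,d,p)=\frac Q2+\frac d2\log\frac Qd+O_p\big(d+\sqrt Q\big).$$

*(iii) Let $N=dn$ with $n\ge2$ an integer, and let $Q\ge2d\log n+C_p(d+\sqrt{d\log n})$. There is a polyhedral norm whose faces $I\in\mathcal I_d$ that consist of $d$-sparse vectors and have $\theta(I)\ge p$ have total solid angle at least $c_p^d\binom Nd$.*

When $N/k\to\infty$, the $\ell^1$ norm reaches the robust volume $\binom Nk$ at $Q\sim2k\log N$ [5]. By (ii), every polyhedral gauge needs $Q\ge(2-o(1))k\log(N/k)$ to reach this volume in dimension $k$, whatever signals its faces represent. The Lasso is thus first-order optimal when $k=N^{o(1)}$. For $k=N^\gamma$ with $0<\gamma<1$, part (iii) obtains the same logarithmic volume to first order, still with sparse vectors, from a fraction $1-\gamma+o(1)$ of the measurements. It does so by keeping only the supports that belong to a code.

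### D. Other Random Operators

Call a random $\Phi$ *invariant* if it has rank $\min(N,Q)$ almost surely and $\Phi O$ has the law of $\Phi$ for every orthogonal $O$. Definitions 2 and 3 apply unchanged.

**Theorem 4.** *Fix $p\in(1/2,1)$, and let $d/Q\to0$ with $\limsup Q/N<1$. For all invariant operators,*

$$\log V^\star(N,Q,d,p)\le(1+o(1))\,\frac N2\log\frac{N}{N-Q},$$

*with equality when $\Phi$ has orthonormal rows.*

For $Q=o(N)$ this is again asymptotic to $Q/2$, so no invariant operator improves on the Gaussian one in that regime.

We do not determine the exponent when $d$ is proportional to $\min(N,Q)$. The two bounds of Theorem 2 then differ at exponential order. We also make no claim that the norms we construct can be evaluated efficiently.

## III. Proofs

### A. Preparatory Lemmata

We use the following standard facts on polarity. The subdifferential of $J_H$ on $K_I$ is $D_I=\operatorname{conv}\{h_i:i\in I\}$, the face of the polar polytope dual to $F_I$. Its affine hull is $e_I+T_I^\perp$ for a unique nonzero $e_I\in T_I$. A vector $u$ lies in the relative interior $\operatorname{ri}D_I$ if and only if the maximum of $\langle u,\cdot\rangle$ on $\mathcal P_H$ equals $1$ and is attained exactly on $F_I$. When $I$ is fixed we write $T$ and $e$ for $T_I$ and $e_I$, and $\Phi_T$ for the restriction of $\Phi$ to $T$.

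The first lemma is the geometric form of the criterion (compare [3], [4]).

**Lemma 1.** *The face $I$ is robust if and only if $\Phi_T$ is injective and*

$$u_I:=\Phi^*\Phi_T(\Phi_T^*\Phi_T)^{-1}e\in\operatorname{ri}D_I .$$

*Proof.* Both conditions imply $\operatorname{Ker}\Phi\cap\operatorname{Ker}H_I^*=\{0\}$, so assume this. Put $\bar x=H_I^{+,*}\mathbf 1$. Since $\mathbf 1\in\operatorname{Im}H_I^*$, we have $H_I^*\bar x=\mathbf 1$ and $T=\operatorname{Ker}H_I^*\oplus\mathbb R\bar x$. The vector $\eta=\Gamma_I^\perp\Phi\bar x$ lies in $\Phi T$, and it is nonzero exactly when $\Phi_T$ is injective.

As $\Phi^*\eta\perp\operatorname{Ker}H_I^*$, the vectors $v=H_I^+\Phi^*\eta+z$ of Definition 2 are all the solutions of $H_Iv=\Phi^*\eta$. Each satisfies $\sum_iv_i=\langle\Phi^*\eta,\bar x\rangle=\|\eta\|^2$. Hence $\mathrm{IC}_H(I)>0$ if and only if $\eta\ne0$ and $\Phi^*\eta/\|\eta\|^2\in\operatorname{ri}D_I$. This last vector lies in $\Phi^*\Phi T$ and projects on $T$ to $e$, so it equals $u_I$. ∎

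For $b\in(0,1]$ and a unit vector $\omega\in T^\perp$, put

$$u(b,\omega)=e+\|e\|\sqrt{\tfrac{1-b}{b}}\;\omega,\qquad f_I(b)=\mathbb P_\omega\big(u(b,\omega)\in\operatorname{ri}D_I\big),$$

where $\omega$ is uniform. Thus $b=\|e\|^2/\|u\|^2$ is the squared cosine of the angle between $u$ and $e$.

**Lemma 2.** *Let $\Phi$ be invariant and $I\in\mathcal I_d$. Then $u_I$ has the law of $u(b,\omega)$, where $\omega$ is uniform and independent of $b$, and the law of $b$ does not depend on $I$ or $H$. Hence $\theta(I)=\mathbb Ef_I(b)$. If $\Phi$ is Gaussian, then $u_I$ has the law of*

$$e+\|e\|\,g/\chi_\nu ,$$

*with $g$ standard Gaussian in $T^\perp$ and independent of $\chi_\nu$. In that case $b\sim\mathrm{Beta}(\nu/2,m/2)$.*

*Proof.* The kernel of $\Phi$ is uniformly distributed and has dimension less than $m$, so $\Phi_T$ is almost surely injective. Invariance under the orthogonal group of $T^\perp$ gives the law of $\omega$ and its independence from $b$. The law of $b$ is the same for all faces because the orthogonal group acts transitively on the pairs $(T,e/\|e\|)$.

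In the Gaussian case, $u_I=e+\Phi_{T^\perp}^*\zeta$, where $\zeta=\Phi_T(\Phi_T^*\Phi_T)^{-1}e$ is independent of $\Phi_{T^\perp}$. By the inverse Wishart law, $\|\zeta\|^2$ is distributed as $\|e\|^2/\chi^2_\nu$. Finally, $b=\chi_\nu^2/(\chi_\nu^2+\|g\|^2)$. ∎

The next lemma is the packing inequality behind all our upper bounds. It does not involve $\Phi$. Define

$$d\mu(b)=\tfrac m2(1-b)^{m/2-1}db,\qquad \rho(b)=b+\frac{d+1}{N+1}(1-b),\qquad d\Lambda=\rho^{-d/2}d\mu$$

on $[0,1]$, and

$$A=\prod_{i=1}^d\frac{\mathbb E\chi_{m+i}}{\mathbb E\chi_i}=\frac{\sqrt\pi\,\Gamma(\frac{N+1}2)}{\Gamma(\frac{d+1}2)\Gamma(\frac{m+1}2)} .$$

**Lemma 3.** *For every $H$,*

$$\sum_{I\in\mathcal I_d}\beta(I)\int f_I\,d\Lambda\le A. \tag{1}$$

*If moreover $(1-\varepsilon)\mathbb B\subset\mathcal P_H\subset\mathbb B$, where $\mathbb B$ is the Euclidean unit ball, then every $f_I$ vanishes on $(0,(1-\varepsilon)^2)$ and*

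$$\sum_{I\in\mathcal I_d}\beta(I)\int f_I\,d\mu\ge(1-\varepsilon)^dA. \tag{2}$$

*Proof.* Let $L$ be a uniformly random $d$-dimensional subspace of $\mathbb R^N$. We write the solid angles of the facets of $P_L\mathcal P_H$ as an identity, and then evaluate its mean.

**1. The facets of the projection.** Almost surely, for each $I\in\mathcal I_d$, the map $P_L$ is injective on $T_I$ and $L$ meets $e_I+T_I^\perp$ in a single point $u_I^L$. Almost surely too, $L$ misses every $D_I$ with $\dim T_I>d$, since such a $D_I$ avoids $0$ and spans a subspace of dimension at most $m$.

A facet of $P_L\mathcal P_H$ has a unique equation $\langle u,\cdot\rangle=1$ with $u\in L$. This $u$ lies in $\operatorname{ri}D_I$ for a unique $I$, and the facet is $P_LF_I$. Its dimension forces $\dim T_I\ge d$, hence $I\in\mathcal I_d$. Conversely, each $I\in\mathcal I_d$ with $u_I^L\in\operatorname{ri}D_I$ gives a facet.

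The solid angles of the cones over the facets add up to $1$. Let $\sigma_I$ be the uniform probability on the unit sphere of $T_I$, and let $\Delta_I$ be the absolute determinant of $P_L:T_I\to L$. Polar coordinates give

$$1=\sum_{I\in\mathcal I_d}\mathbf 1\{u_I^L\in\operatorname{ri}D_I\}\,\Delta_I\int_{K_I}\|P_Lx\|^{-d}\,d\sigma_I(x). \tag{3}$$

**2. A change of measure.** Fix $I$. Realize $L$ as the range of an $N\times d$ Gaussian matrix $G$, with blocks $G_1$ in $T$ and $G_2$ in $T^\perp$. Then $L$ is the graph of $B=G_2G_1^{-1}:T\to T^\perp$, and

$$u_I^L=e+Be,\qquad \Delta_I=\det(\mathrm{Id}+B^*B)^{-1/2}.$$

Substituting $G_2=BG_1$ and integrating over $G_1$ shows that $B$ has density proportional to $\det(\mathrm{Id}+B^*B)^{-N/2}$.

We have $|\det G_1|=\Delta_I\det(G^*G)^{1/2}$, and $G^*G$ is independent of $L$. By Gram–Schmidt, $|\det G_1|$ and $\det(G^*G)^{1/2}$ are products of independent variables $\chi_1,\dots,\chi_d$ and $\chi_{m+1},\dots,\chi_N$ respectively. Therefore $\mathbb E\Delta_I=1/A$.

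Let $\tilde{\mathbb E}_I$ denote expectation under the probability with density $A\Delta_I$ relative to the law of $L$. Under this probability, $B$ has density proportional to $\det(\mathrm{Id}+B^*B)^{-(N+1)/2}$. The mean of (3) reads

$$A=\sum_{I\in\mathcal I_d}\int_{K_I}\tilde{\mathbb E}_I\Big[\mathbf 1\{u_I^L\in\operatorname{ri}D_I\}\,\|P_Lx\|^{-d}\Big]d\sigma_I(x). \tag{4}$$

**3. The law of $u_I^L$.** Put $\hat e=e/\|e\|$, $z=B\hat e$, $b=(1+\|z\|^2)^{-1}$ and $\hat u=\sqrt b\,(\hat e+z)$. We have the orthogonal decomposition $\mathbb R^N=\mathbb R\hat u\oplus T'\oplus W$, where

$$T'=T\cap\hat e^\perp,\qquad W=(\mathbb R\hat e\oplus T^\perp)\cap\hat u^\perp .$$

The projector $P_{\hat u^\perp}$ maps $T^\perp$ onto $W$ with absolute determinant $\langle\hat e,\hat u\rangle=\sqrt b$. Let $B':T'\to W$ be the restriction of $P_{\hat u^\perp}B$ to $T'$. Then $L$ is the orthogonal sum of $\mathbb R\hat u$ and the graph of $B'$. Consequently

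$$\det(\mathrm{Id}+B^*B)=b^{-1}\det(\mathrm{Id}+B'^*B'),\qquad dB=b^{-(d-1)/2}\,dz\,dB' .$$

Under $\tilde{\mathbb E}_I$, the vector $z$ therefore has density proportional to $(1+\|z\|^2)^{-(m+2)/2}$. In polar coordinates this says that $u_I^L=u(b,\omega)$, with $b\sim\mu$ and $\omega$ uniform and independent. Given $z$, the map $B'$ has density proportional to $\det(\mathrm{Id}+B'^*B')^{-(N+1)/2}$.

**4. The length of $P_Lx$.** Condition on $z$, and let $P'$ be the orthogonal projector on the graph of $B'$. We claim that

$$\tilde{\mathbb E}_I[P'\mid z]\preceq\frac{d+1}{N+1}\,P_{\hat u^\perp}. \tag{5}$$

For $d=1$ we have $P'=0$. For $d>1$, the law of $B'$ is invariant under the orthogonal groups of $T'$ and $W$, so the mean of $P'$ is $\lambda_1P_{T'}+\lambda_2P_W$. The integral

$$\int\det(\mathrm{Id}+s^2B'^*B')^{-(N+1)/2}\,dB'$$

is proportional to $s^{-m(d-1)}$. Differentiating at $s=1$ gives

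$$(N+1)\,\tilde{\mathbb E}_I\big[\operatorname{tr}\big(B'^*B'(\mathrm{Id}+B'^*B')^{-1}\big)\,\big|\,z\big]=m(d-1).$$

The trace on the left equals $\operatorname{tr}(P_WP')$, so $\lambda_2=\frac{d-1}{N+1}$. Since $\operatorname{tr}P'=d-1$, we get $\lambda_1=\frac{d+1}{N+1}$. This proves (5).

A unit vector $x\in T$ satisfies $\langle x,\hat u\rangle^2=b\langle x,\hat e\rangle^2\le b$. By (5),

$$\tilde{\mathbb E}_I\big[\|P_Lx\|^2\,\big|\,z\big]\le\langle x,\hat u\rangle^2+\frac{d+1}{N+1}\big(1-\langle x,\hat u\rangle^2\big)\le\rho(b).$$

Jensen's inequality gives $\tilde{\mathbb E}_I[\|P_Lx\|^{-d}\mid z]\ge\rho(b)^{-d/2}$. Inserting this in (4) proves (1).

**5. Nearly round polytopes.** Suppose that $(1-\varepsilon)\mathbb B\subset\mathcal P_H\subset\mathbb B$. For $x\in F_I$ and $u\in D_I$ we have $\|x\|\le1$, $\|u\|\le(1-\varepsilon)^{-1}$ and $\langle x,u\rangle=\langle x,e\rangle=1$. Thus $\|e\|\ge1$ and $\|e\|^2/\|u\|^2\ge(1-\varepsilon)^2$, which is the claim on $f_I$. The cosine of the angle between $x$ and $u$ is also at least $1-\varepsilon$. Since $u_I^L\in L$, this gives $\|P_Lx\|\ge1-\varepsilon$ in (4) whenever the indicator is nonzero, and (2) follows. ∎

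**Lemma 4.** *For $t\in(0,1)$,*

$$\frac{A}{\Lambda([t,1])}\le U(t):=(1-t)^{-m/2}\Big(\frac{\mathrm e\,(Nt+d+3)}{d}\Big)^{d/2}.$$

*Proof.* We have $\mu([t,1])=(1-t)^{m/2}$, and the mean of $1-b$ under $\mu$ conditioned on $[t,1]$ is $(1-t)\frac m{m+2}$. As $\rho(b)=1-\frac m{N+1}(1-b)$, the conditional mean of $\rho$ is

$$1-\frac{(1-t)\,m^2}{(m+2)(N+1)}\le t+\frac{d+3}{N+1},$$

where we used $m^2/(m+2)\ge m-2$. By Jensen's inequality,

$$\Lambda([t,1])\ge(1-t)^{m/2}\Big(t+\frac{d+3}{N+1}\Big)^{-d/2}.$$

It remains to see that $A\le(\mathrm eN/d)^{d/2}$. This follows from $\mathbb E\chi_{m+i}\le\sqrt N$ and from Stirling's lower bound, which gives

$$\prod_{i=1}^d\mathbb E\chi_i=\frac{2^{d/2}\,\Gamma(\frac{d+1}2)}{\sqrt\pi}\ge(d/\mathrm e)^{d/2}. \qquad∎$$

The last two lemmata are the constructions.

**Lemma 5.** *Let $\Phi$ be invariant and let $b$ be as in Lemma 2. If $t\in(0,1)$ and $\mathbb P(b\ge t)\ge q>p$, then some polyhedral norm has*

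$$V_d(H,p)\ge\tfrac14(q-p)^2(1-t)^{-m/2}.$$

*Proof.* Put $\delta=q-p$ and $M=\lceil\frac\delta2(1-t)^{-m/2}\rceil$. Draw $v_1,\dots,v_M$ independently and uniformly on the unit sphere of $\mathbb R^{m+1}\subset\mathbb R^N$. For $0<\varepsilon<1$, let $\mathcal P_H$ be the convex hull of the points

$$\pm v_j\ \ (j\le M),\qquad \pm\varepsilon a_i\ \ (i\le m+1),\qquad \pm\varepsilon^{-1}a_i\ \ (i>m+1).$$

Fix $j$ and signs $s_0,s_{m+2},\dots,s_N$. Almost surely, the vector $e=s_0v_j+\varepsilon\sum_{i>m+1}s_ia_i$ exposes the face whose vertices are $s_0v_j$ and the $s_i\varepsilon^{-1}a_i$. The cone over this face $I$ is an orthant of dimension $d$, so $\beta(I)=2^{-d}$, and $e_I=e$. The total solid angle of these $2^dM$ faces is $M$.

Let $u'$ be the projection of $u_I$ on $\mathbb R^{m+1}$. By Lemma 1, the face is robust if $\|u'\|<1/\varepsilon$ and $|\langle u',v_l\rangle|<1$ for all $l\ne j$. On the event $b\ge t$ we have $\|u'\|^2\le\|u_I\|^2\le1/t'$, where $t'=t/(1+(d-1)\varepsilon^2)$. The first condition then holds if $\varepsilon$ is small.

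The $v_l$ with $l\ne j$ are independent of $(u',b)$. A squared coordinate of $v_l$ has law $\mathrm{Beta}(1/2,m/2)$, which is stochastically smaller than $\mu$. Given $(u',b)$ with $b\ge t$, the second condition therefore fails with probability at most $(M-1)(1-t')^{m/2}$. This is at most $\delta/2$ for small $\varepsilon$.

Averaging over the $v_l$, we obtain $\mathbb E\,\theta(I)\ge p+\delta/2$. Since $\theta(I)\le1$, we have $\theta(I)\ge p$ with probability at least $\delta/2$. Hence $\mathbb E\,V_d(H,p)\ge M\delta/2$, and some realization achieves this value. ∎

**Lemma 6.** *Let $\delta=(1-p)/8$. Suppose that $\tau>0$ and the integer $n\ge2$ satisfy*

$$\mathbb P(\chi_\nu^2\ge d\tau^2)\ge1-\delta,\qquad n\le\tfrac\delta5\,\tau\,\mathrm e^{\tau^2/2}.$$

*There is a polyhedral norm on $\mathbb R^{dn}$ whose faces $I\in\mathcal I_d$ that consist of $d$-sparse vectors and have $\theta(I)\ge p$ have total solid angle at least $\frac\delta2(n/4\mathrm e)^d$.*

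*Proof.* **1. The norm.** Index the coordinates by pairs $(l,j)$ with $l\le d$ and $j\le n$. For a word $c\in\{1,\dots,n\}^d$ and signs $s\in\{\pm1\}^d$, let $F_{c,s}$ be the polytope formed by the vectors $x/\|x\|_1$ with

$$x=\sum_{l=1}^d s_l\,x_l\,a_{l,c_l},\qquad 1\le x_l\le2 . \tag{6}$$

Form a code $\mathcal C$ by keeping each word independently with probability $\delta\mathrm e^{-d}$. Let $\mathcal P_H$ be the convex hull of the $F_{c,s}$ with $c\in\mathcal C$ and of all the points $\pm\varepsilon a_{l,j}$, where $0<\varepsilon<1$.

For $c\in\mathcal C$, the vector $e=\sum_ls_la_{l,c_l}$ exposes $F_{c,s}$. This face spans a coordinate subspace of dimension $d$, and $e_I=e$. Its solid angle is at least the Gaussian measure of $[1,2]^d$, which exceeds $8^{-d}$. Each kept word thus contributes at least $4^{-d}$.

**2. Competing words.** Fix $(c,s)$ and condition on $c\in\mathcal C$. By Lemma 2, the certificate $u$ of this face has entries $\sqrt d\,g_{l,j}/\chi_\nu$ for $j\neq c_l$, where the $g_{l,j}$ are independent standard Gaussians. Put $\psi(t)=\max(t,2t)$. If $\chi_\nu^2\ge d\tau^2$ and $x$ has the form (6) for a word $c'$ and any signs, then

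$$\langle u,x\rangle-\|x\|_1\le\frac1\tau\sum_{l:\,c'_l\ne c_l}\psi\big(|g_{l,c'_l}|-\tau\big).$$

Call a word $c'\ne c$ *bad* if this sum is nonnegative. For $c'=c$ with signs other than $s$, the left side is strictly negative. So the face is robust provided that $\chi_\nu^2\ge d\tau^2$, that no bad word is kept, and that $\|u\|_\infty<1/\varepsilon$.

**3. The number of bad words.** This number is at most

$$\prod_{l=1}^d\Big(1+\sum_{j\ne c_l}\mathrm e^{2\tau\psi(|g_{l,j}|-\tau)}\Big)\le\mathrm e^X,\qquad X=\sum_{l=1}^d\sum_{j\ne c_l}\log\Big(1+\mathrm e^{2\tau\psi(|g_{l,j}|-\tau)}\Big).$$

The function $\log(1+\mathrm e^{2\tau\psi(t)})$ is at most $\mathrm e^{2\tau t}$ for $t\le0$ and at most $1+4\tau t$ for $t>0$. The density of $|g_{l,j}|-\tau$ at $t$ is at most $\sqrt{2/\pi}\,\mathrm e^{-\tau^2/2-\tau t}$. Each term of $X$ therefore has mean at most

$$\sqrt{2/\pi}\;\mathrm e^{-\tau^2/2}\,\frac6\tau\le\frac5\tau\,\mathrm e^{-\tau^2/2}\le\frac\delta n .$$

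By Markov's inequality, $X\le d$ with probability at least $1-\delta$. In that case there are at most $\mathrm e^d$ bad words, and one of them is kept with probability at most $\delta$.

**4. Conclusion.** Choose $\varepsilon$ so that $\|u\|_\infty\ge1/\varepsilon$ has probability at most $\delta$. Averaged over the code, the failure probability is then at most $4\delta=(1-p)/2$. By Markov's inequality, the face has $\theta(I)\ge p$ with conditional probability at least $1/2$. The expected total solid angle of such faces is at least $\frac12\,\delta\mathrm e^{-d}\,n^d\,4^{-d}$. ∎

### B. Proof of Theorem 1

The law $\mathrm{Beta}(\nu/2,m/2)$ has density $r\,b^{\nu/2-1}$ with respect to $\mu$, where

$$r=\frac{\Gamma(\frac{m+\nu}2)}{\Gamma(\frac\nu2)\,\Gamma(\frac m2+1)} .$$

By Lemma 2, the expectation in the theorem equals

$$r\sum_{I\in\mathcal I_d}\beta(I)\int f_I(b)\,b^{\nu/2-1}\,d\mu(b).$$

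Since $\nu\ge2$ and $\rho\le1$, we have $b^{\nu/2-1}\le1\le\rho(b)^{-d/2}$. Hence (1) bounds the expectation by $rA$.

If $(1-\varepsilon)\mathbb B\subset\mathcal P_H\subset\mathbb B$, the second part of Lemma 3 bounds it below by $(1-\varepsilon)^{\nu-2+d}\,rA$. Robustness and solid angles are unchanged by dilating $\mathcal P_H$, so this covers every sequence converging to $\mathbb B$. Finally, the duplication formula $\Gamma(\frac{m+1}2)\Gamma(\frac m2+1)=2^{-m}\sqrt\pi\,m!$ turns $rA$ into the stated value. ∎

### C. Proof of Theorem 2

**1. Lower bound.** This is Lemma 5 with $t=b_q$.

**2. Upper bound.** The law of $b$ has density $\ell(b)=r\,b^{\nu/2-1}\rho(b)^{d/2}$ with respect to $\Lambda$, and $\ell$ is nondecreasing. Since $0\le f_I\le1$,

$$\big(f_I(b)-\mathbf 1\{b\ge b_p\}\big)\big(\ell(b_p)-\ell(b)\big)\ge0\qquad\text{for all }b .$$

Integrating against $\Lambda$ gives

$$\ell(b_p)\Big(\int f_I\,d\Lambda-\Lambda([b_p,1])\Big)\ge\theta(I)-p .$$

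Every face with $\theta(I)\ge p$ thus has $\int f_I\,d\Lambda\ge\Lambda([b_p,1])$. By (1) and Lemma 4, $V_d(H,p)\le U(b_p)$.

**3. Asymptotics.** Put $\kappa=\min(N,Q)$ and let $d/\kappa\to0$. The ratio $b/(1-b)$ is distributed as a quotient $\chi_\nu^2/\chi_m^2$ of independent variables, which is $(1+o(1))Q/N$ in probability. For every fixed $p$ it follows that

$$-\frac m2\log(1-b_p)=(1+o(1))\frac N2\log\Big(1+\frac QN\Big),\qquad Nb_p\le(1+o(1))\kappa .$$

The logarithm of the last factor of $U(b_p)$ is then $O(d\log(\kappa/d))=o(\kappa)$. This is negligible because $N\log(1+Q/N)\ge\kappa\log2$. Taking $q=(1+p)/2$ in the lower bound completes the proof. ∎

### D. Proof of Theorem 3

**1. Proof of (i).** Let $p'<p$ and $N'>N$, and pad $\mathcal P_H$ to $\mathbb R^{N'}$. Each face persists, with the same $T_I$, $e_I$ and $\beta(I)$. Its dual face becomes $D_I\times[-1/\varepsilon,1/\varepsilon]^{N'-N}$, and the first $N$ coordinates of $u_I$ keep their law. So its probability of being robust tends to the original one as $\varepsilon\to0$. There are finitely many faces, hence

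$$V^\star(N,Q,d,p)\le V^\star(N',Q,d,p').$$

Apply Theorem 2 to the right side and let $N'\to\infty$. Then $N'b$ converges in law to $\chi^2_\nu$, so $N'b_{p'}\to\xi_{p'}$. Letting $p'\uparrow p$ gives (i).

**2. Proof of (ii).** Chebyshev's inequality gives $\xi_p\le\nu+\sqrt{2\nu/p}$, so the upper bound follows from (i).

For the lower bound, let $\delta=(1-p)/8$ and define $\tau$ by $\mathbb P(\chi_\nu^2\ge d\tau^2)=1-\delta$. Then $d\tau^2\ge\nu-\sqrt{2\nu/\delta}$. Suppose first that $Q\ge C_pd$ with $C_p$ large enough. Then $\tau^2\ge Q/(2d)$ and $n=\lfloor\frac\delta5\tau\mathrm e^{\tau^2/2}\rfloor\ge2$. Lemma 6 gives

$$\log V^\star(dn,Q,d,p)\ge\frac{d\tau^2}2+d\log\tau-O_p(d)\ge\frac Q2+\frac d2\log\frac Qd-O_p\big(d+\sqrt Q\big).$$

If $Q<C_pd$, the two main terms are $O_p(d)$. It is then enough that $V^\star\ge(1-p)^2/16$, which follows from Theorem 2.

**3. Proof of (iii).** Take $\tau^2=2\log(5n/\delta)$. Then $\tau\ge1$, so the second hypothesis of Lemma 6 holds. The first holds when $\nu-\sqrt{2\nu/\delta}\ge d\tau^2$, and this follows from the assumption on $Q$ if $C_p$ is large enough. The claim follows from Lemma 6 and $\binom Nd\le(\mathrm en)^d$. ∎

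### E. Proof of Theorem 4

**1. The best angle.** Fix $I\in\mathcal I_d$ and keep the notation $\hat e$, $T'$ of Lemma 3. Let $R=\operatorname{Im}\Phi^*\cap T'^\perp$. This is a uniformly random $\nu$-dimensional subspace of the $(m+1)$-dimensional space $T'^\perp$. Since $u_I\in R$,

$$b\le b^*:=\|P_R\hat e\|^2\sim\mathrm{Beta}\big(\tfrac\nu2,\tfrac{N-Q}2\big).$$

Under our assumptions, $b^*=(1+o(1))Q/N$ in probability.

If the rows of $\Phi$ are orthonormal, then $u_I$ is the projection on $\operatorname{Im}\Phi^*$ of some $x\in T$. For $v\in R$ we get $\langle u_I,v\rangle=\langle x,v\rangle=\langle x,\hat e\rangle\langle\hat e,v\rangle$. So $u_I$ is parallel to $P_R\hat e$, and $b=b^*$.

**2. Upper bound.** Suppose that $\theta(I)\ge p>1/2$. Then $e\in D_I$. Otherwise $D_I-e$ would lie in an open half-space of $T^\perp$ bounded by a hyperplane through $0$, and we would have $f_I\le1/2$. By convexity of $D_I$, the function $f_I$ is therefore nondecreasing on $(0,1)$.

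Define $t$ by $\mathbb P(b^*>t)=1/4$, so that $t=(1+o(1))Q/N$. Then $p\le\mathbb Ef_I(b)\le f_I(t)+1/4$, and hence $f_I\ge1/4$ on $[t,1)$. By (1) and Lemma 4, $V^\star\le4U(t)$. Since $d=o(Q)$ and $\limsup Q/N<1$,

$$\log\big(4U(t)\big)=(1+o(1))\frac N2\log\frac N{N-Q}.$$

**3. Lower bound.** For orthonormal rows, apply Lemma 5 with $q=(1+p)/2$ and with $t$ defined by $\mathbb P(b^*\ge t)=q$. Again $t=(1+o(1))Q/N$, which gives the matching estimate. ∎
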